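# LADDER GRAPHS OF EVERY DEGREE ON WHICH THE GROWTH OF PURE AND REGULAR NASH EQUILIBRIA DOES NOT DEPEND ON THE PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sánchez Muñoz and Mc Gettrick observed that the number of pure Nash Equilibria (NE) of a two-choice anti-coordination game on the circular ladder hardly depends on the payoffs. We ask why, and how far this extends. For every degree $d\ge2$ we consider a $d$-regular ladder with $2n$ players, and payoffs with no ties against pure strategies. We count the pure NE exactly. We also classify the regular NE, mixed ones included, apart from boundedly many exceptions. Each count is a payoff-independent exponential term plus a term bounded in $n$, and it is exactly independent of the payoffs when $n$ has no small prime factor. On the circular ladder the regular NE grow as $(1.905\ldots)^n$. Conversely, among connected regular circular convex bipartite graphs, the pure NE have a payoff-independent growth rate only for these ladders and their uniform blow-ups.

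*Keywords*: graphical game; circular ladder; anti-coordination; regular Nash Equilibrium

Subject Classification: 91A43, 05C57, 05A15.

## 1 Introduction

In a graphical game the players are the vertices of a graph and interact only with their neighbours [Kearns et al. (2001)]. Anti-coordination games on graphs model situations in which it pays to differ from one's neighbours [Bramoullé (2007)], such as the provision of a local public good [Bramoullé and Kranton (2007)].

The pure NE of these games on the circular ladder with $2n$ players, $n$ even, were counted in [Sánchez Muñoz and Mc Gettrick (2021)]. Up to symmetry there are two payoff regimes, with different best responses. Yet both have about $\varphi^n$ pure NE, where $\varphi$ is the golden ratio, and even the leading constants agree. The two regimes were computed separately, so the agreement was left unexplained. We ask whether it is peculiar to degree 3, whether it survives when the players may mix, and which graphs share it.

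We answer with a graph $L_d(n)$ of degree $d$, which is the circular ladder when $d=3$ and $n$ is even. Throughout, the payoffs are assumed to give no ties against pure strategies.

- The number of pure NE of $L_d(n)$ is a payoff-independent term $T_d(n)$ plus an explicit periodic term (Theorem 1).
- The number of regular NE, pure or mixed, is $T_{2d+1}(2n)$ plus a bounded term (Theorem 2). Non-regular NE form continua in these games, and we do not count them.
- Among connected regular circular convex bipartite graphs, the growth of the pure NE is payoff-independent only for the $L_d$ and their uniform blow-ups (Theorem 3).

The closest earlier work concerns the majority rule on a ring. For odd $d$ and the middle payoff regime, the pure NE of $L_d(n)$ correspond to the configurations of temporal period at most 2 of that rule. Its fixed points with long runs were counted in [Agur et al. (1988); Granville (1991)], and its stationary patterns were parametrised in [Moran (1994a; 1994b)]. In [Nakar and Ron (2022)] it is shown that such a configuration either has only long runs or has spatial period at most $(d^2-1)/2$. The interlacing of switch points that we use in section 4 appears there for the majority rule. All these works treat one threshold and pure states. To our knowledge, the comparison of all thresholds, the treatment of mixed NE (already for $d=3$) and the converse are new.

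## 2 Definition of the game

Each player chooses $a$ or $b$ and receives the average payoff of the games played with their neighbours. Playing $a$ yields $p$ against $a$ and $q$ against $b$. Playing $b$ yields $r$ against $a$ and $s$ against $b$. Anti-coordination means $x=r-p>0$ and $y=q-s>0$.

Suppose that the $d$ neighbours of a player choose $a$ with probabilities adding up to $S$. The advantage of $a$ over $b$ is $y-(x+y)S/d$. Hence $a$ is the unique best response if $S<t$, and $b$ is if $S>t$, where
$$t=\frac{dy}{x+y}\in(0,d).$$
We call the payoffs *generic* if $t$ is not an integer, and we always assume this. Put $k=\lceil t\rceil\in\{1,\dots,d\}$ and $\sigma=t-k+1\in(0,1)$. For $d=3$, the regime $x/2>y$ is $k=1$, and $2x>y>x/2$ is $k=2$.

For $n\ge d\ge2$, the *$d$-ladder* $L_d(n)$ has players $u_i,v_i$ with $i\in\mathbb Z/n\mathbb Z$, and $u_i$ is joined to $v_i,\dots,v_{i+d-1}$. Thus $L_2(n)$ is a cycle. The graph $L_3(n)$, with rungs $u_iv_{i+1}$, is the circular ladder for even $n$ and the Möbius ladder for odd $n$.

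We use the same symbol for a player and for their probability of playing $a$. A profile is then a pair of $n$-periodic sequences indexed by $\mathbb Z$. The players $u_i$ and $v_j$ compare with $t$ the window sums
$$V_i=v_i+\dots+v_{i+d-1},\qquad U_j=u_{j-d+1}+\dots+u_j,$$
which satisfy
$$V_{i+1}-V_i=v_{i+d}-v_i,\qquad U_{j+1}-U_j=u_{j+1}-u_{j+1-d}.\tag{1}$$

A player *mixes* if their probability lies in $(0,1)$. A NE is *regular* if every indifferent player mixes and the subgraph induced by the mixing players has a nonsingular adjacency matrix. This is the notion of [Harsanyi (1973)], written out for our games. Every pure NE is strict, and hence regular.

Two symmetries preserve NE and regularity:

- *Exchange of sides*: take $u'_i=v_{i+d-1}$ and $v'_j=u_j$.
- *Exchange of strategies*: replace $(u,v,t)$ by $(1-u,1-v,d-t)$. This replaces $k$ by $d+1-k$ and $\sigma$ by $1-\sigma$.

## 3 Case when the profile is built from walls

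### 3.1 The building blocks

We join stretches of $(u,v)=(1,0)$ to stretches of $(0,1)$ at points that we call *walls*. Take points $P_m\in\frac12\mathbb Z$, $m\in\mathbb Z$, and define $Q_m$, according to the rules
$$\begin{array}{lll}P_{m+1}-P_m\ge k,& Q_m=P_m+k-1&(m\text{ even}),\\ P_{m+1}-P_m\ge d+1-k,& Q_m=P_m+d-k&(m\text{ odd}).\end{array}\tag{2}$$
Then $Q_{m+1}-Q_m$ is at least $d+1-k$ for even $m$, and at least $k$ for odd $m$.

Let $u_i$ be the length of the part of $[i,i+1)$ covered by the intervals $[P_m,P_{m+1})$ with $m$ even. Let $v_j$ be the length of the part of $[j,j+1)$ covered by the intervals $[Q_m,Q_{m+1})$ with $m$ odd. Finally, replace each value $\frac12$ by $\sigma$.

These profiles, together with the constant profiles $(1,0)$ and $(0,1)$, are the *wall profiles*. Both symmetries map wall profiles to wall profiles. A wall is *sharp* if $P_m$ is an integer and *soft* otherwise. The profile determines its walls: some entry of $u$ is pure, walls are at least 1 apart, and so each entry $\sigma$ marks exactly one wall.

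For example, with $d=3$ and $n=6$:

| | $P_0,\ P_1$ | $u_0\dots u_5$ | $v_0\dots v_5$ |
|---|---|---|---|
| $k=1$ | $\frac12,\ 2$ | $\sigma\,1\,0\,0\,0\,0$ | $\sigma\,0\,0\,0\,1\,1$ |
| $k=2$ | $\frac12,\ 3$ | $\sigma\,1\,1\,0\,0\,0$ | $1\,\sigma\,0\,0\,1\,1$ |

*Every $n$-periodic wall profile is a regular NE.* By the symmetries, it suffices to check two kinds of player.

- Let $u_i=\sigma$ lie at a soft even wall. Its window reads $1^{k-1}\sigma\,0^{d-k}$. So $V_i=t$, and $u_i$ has exactly one mixing neighbour.
- Let $u_i=1$, say with $i\in O=\{\lceil P_0\rceil,\dots,\lfloor P_1\rfloor-1\}$. Then $v$ vanishes on $Z=\{\min O+k-1,\dots,\max O+d-k\}$. If $|O|\ge k$, the window of $u_i$ contains at least $d+1-k$ points of $Z$, so $V_i\le k-1<t$. Otherwise both walls are soft and $|O|=k-1$. The window then contains the $d-k$ points of $Z$ and the entry $\sigma$ on each side of them, so $V_i\le k-2+2\sigma<t$.

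Thus the pure players have strict preferences. The mixing players induce a perfect matching, whose adjacency matrix is nonsingular.

### 3.2 Counting

Moving every odd wall one step to the right turns the rules for $k$ into the rules for $k+1$. So the number of wall profiles does not depend on the payoffs.

Let $T_d(n)$ be the number of $n$-periodic wall profiles with no soft wall. Two consecutive gaps have generating function $z^{d+1}/(1-z)^2$. By marking one even wall, we see that the profiles with $M\ge1$ even walls per period number $\frac nM[z^n]\big(z^{d+1}/(1-z)^2\big)^M$. Adding the two constant profiles,
$$\sum_{n\ge1}T_d(n)\frac{z^n}{n}=-\log\big((1-z)^2-z^{d+1}\big),\qquad\text{so}\qquad T_d(n)=\sum_{\zeta^{d-1}(\zeta-1)^2=1}\zeta^{\,n}.\tag{3}$$

Let $\lambda_d$ be the unique real root $\zeta>1$. For $|z|\le1/\lambda_d$ we have $|1-z|^2\ge|z|^{d+1}$, with equality only at the simple zero $z=1/\lambda_d$. Hence $T_d(n)\sim\lambda_d^n$.

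If soft walls are allowed, we double all positions. The minimal gaps become $2k$ and $2d+2-2k$, so there are $T_{2d+1}(2n)$ wall profiles in total.

## 4 Case when all strategies are pure

### 4.1 The rule for runs

We state the rule in a form that also serves for mixed NE. A *pattern* is a pair of periodic sequences $u,v$ with entries in $\{0,\frac12,1\}$, together with numbers $\tau,\tau'\in\frac12\mathbb Z\cap[0,d]$, such that:

- **(P1)** $u_i=1,\frac12,0$ according as $V_i<\tau$, $V_i=\tau$, $V_i>\tau$. The same holds for $v_j$, $U_j$ and $\tau'$.
- **(P2)** If $u_i=u_{i+1}=\frac12$, then $v_i=v_{i+d}=\frac12$. If $v_j=v_{j+1}=\frac12$, then $u_{j+1-d}=u_{j+1}=\frac12$.

Both symmetries act on patterns. A pure NE is a pattern with $\tau=\tau'=k-\frac12$.

A *run* of $u$ is a maximal interval $[P,P')$ on which $u$ has a constant value $c\in\{0,1\}$. Its *outgoing word* is $v_{P-1}\dots v_{P'-1}$, and its *incoming word* is $v_{P-1+d}\dots v_{P'-1+d}$. For a run $[Q,Q')$ of $v$, these words are $u_{Q-d}\dots u_{Q'-d}$ and $u_Q\dots u_{Q'}$, respectively.

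**Rule for runs.** *For a finite run with $c=0$, the outgoing word is nondecreasing and the incoming word is nonincreasing. For $c=1$ the directions are reversed. Each word contains at most one $\frac12$, and*
$$(\text{sum of the incoming word})-(\text{sum of the outgoing word})=u_{P-1}-u_{P'}.\tag{4}$$
*In particular, the incoming word is determined by the outgoing word and by $u_{P-1},\dots,u_{P'}$. The same holds with the sides exchanged.*

To prove it, we may take $c=0$. For $P-1\le j\le P'-2$ we have $u_{j+1}=0$, so (1) gives $U_{j+1}\le U_j$ and $U_{j+d+1}\ge U_{j+d}$. By (P1) the words are monotone as stated. By (P2) neither has two consecutive halves.

The left side of (4) is $V_{P'}-V_{P-1}$, so it suffices to show that $V_i=\tau+\frac12-u_i$ for $i\in\{P-1,P'\}$. For $u_i=\frac12$ this is (P1). For $u_i=1$ we have $V_i\le\tau-\frac12$, while the adjacent index in the run has window sum at least $\tau+\frac12$. Adjacent window sums differ by at most 1, so $V_i=\tau-\frac12$.

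Finally, a monotone word with at most one $\frac12$ is determined by its direction, length and sum.

### 4.2 All the pure solutions

Take a pure NE. If $u$ is constant, it is a constant wall profile. Otherwise let $[P_m,P_{m+1})$ be the runs of $u$, with value $c=1$ for even $m$, and write $\bar c=1-c$.

By (1), applied at the two ends of a run, its outgoing word starts with $c$ and ends with $\bar c$. So the rule gives integers $A_m,B_m\ge0$ with
$$\text{outgoing word}=c^{A_m+1}\,\bar c^{\,B_m+1},\qquad\text{incoming word}=\bar c^{\,B_m+1}\,c^{A_m+1}.\tag{5}$$

Hence exactly one run of $v$ starts in $[P_m,P_{m+1})$, say at $Q_m$. Exactly one starts in $[P_m+d,P_{m+1}+d)$, and it has the opposite value. Both families of intervals partition $\mathbb Z$, so there is an integer $\ell\ge0$, independent of $m$, such that
$$Q_m=P_m+A_m,\qquad P_{m+1}=Q_m+B_m+1,\qquad Q_{m+2\ell+1}=P_m+d+B_m.\tag{6}$$

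Now consider the run $[Q_{m+2\ell},Q_{m+2\ell+1})$ of $v$. By (6), its outgoing word has blocks of lengths $A_{m-1}+1$ and $B_m+1$. Its incoming word has blocks of lengths $B_{m+2\ell}+1$ and $A_{m+2\ell+1}+1$. The rule exchanges the two blocks, so
$$A_{m+2\ell+2}=A_m,\qquad B_{m+2\ell}=B_m.\tag{7}$$

Let $A^0,A^1$ be the sums of $A_m$ over the even and the odd $m$ in $[0,2\ell+2)$. Define $B^0,B^1$ in the same way on $[0,2\ell)$. Since $u$ switches to 1 at $P_0$ and $v$ switches to 0 at $Q_{2\ell}$, we have $V_{P_0}=k-1$ and $U_{Q_{2\ell}}=k$. Reading these two windows off (6),
$$V_{P_0}=A^0+B^1+\ell,\qquad d-V_{P_0}=A^1+B^0+\ell+1,\qquad U_{Q_{2\ell}}=A^0+B^0+\ell+1.$$
Therefore, for some integer $e\ge0$,
$$B^0=B^1=e,\qquad A^0=k-1-\ell-e,\qquad A^1=d-k-\ell-e.\tag{8}$$

For $\ell=0$, conditions (6)–(8) describe exactly the nonconstant wall profiles with sharp walls.

For $\ell\ge1$, every choice of $P_0$ and of nonnegative integers obeying (7) and (8) gives a NE. Indeed, define a periodic profile by the first two equations of (6). The third follows from
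$$Q_{m+2\ell+1}-P_m=A^0+A^1+B^0+B^1+B_m+2\ell+1=d+B_m.$$
So all runs of $u$ and $v$ have words of the form (5), and $V_{P_0}=k-1$, $U_{Q_{2\ell}}=k$. By (1) and (5), along a run of ones the window sum drops from $k$ to $k-1$, stays below $k$, and returns to $k$ just after the run. Along a run of zeros it rises to $k$, stays above $k-1$, and returns to $k-1$ just after the run. By induction on the runs, everyone plays a best response.

It remains to count the solutions with $\ell\ge1$. By (8), $\ell+e\le\kappa:=\min(k-1,d-k)$. By (7), the profile repeats after $2\ell(\ell+1)$ runs, whose total length is
$$\Lambda=\ell(d+1)+2e\le\kappa(d+1)\le\tfrac12(d^2-1).$$

The profile has period $n$ exactly when $M=n\ell(\ell+1)/\Lambda$ is an integer and $A,B$ have period $2M$. The latter means that $B$ has period $2f$ and $A$ has period $2g$, where $f=\gcd(M,\ell)$ and $g=\gcd(M,\ell+1)$. There are $n$ choices of $P_0$, and each profile arises $M$ times.

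Write $C_f(w)=\binom{w+f-1}{f-1}$ if $w$ is a nonnegative integer, and $C_f(w)=0$ otherwise. The number of these solutions is
$$E_{d,k}(n)=\sum_{\substack{\ell\ge1,\ e\ge0\\ \ell+e\le\kappa,\ M\in\mathbb Z}}\frac{\Lambda}{\ell(\ell+1)}\;C_f\!\Big(\frac{ef}{\ell}\Big)^{2}\,C_g\!\Big(\frac{(k-1-\ell-e)g}{\ell+1}\Big)\,C_g\!\Big(\frac{(d-k-\ell-e)g}{\ell+1}\Big).\tag{9}$$
Each term depends only on $n$ modulo $\Lambda$. It vanishes when $\gcd(n,\Lambda)=1$, because the profile would then be constant. We have proved:

**Theorem 1.** *For $n\ge d\ge2$ and generic payoffs, $L_d(n)$ has exactly $T_d(n)+E_{d,k}(n)$ pure NE. The second term is periodic in $n$, so the total is asymptotic to $\lambda_d^n$. If $n$ has no prime factor at most $(d^2-1)/2$, there are exactly $T_d(n)$ pure NE for all generic payoffs.*

For $d=3$, the only term in (9) has $k=2$, $\ell=1$ and $e=0$. On the circular ladder ($n$ even) the count is
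$$\varphi^n+\varphi^{-n}+2\cos\frac{\pi n}{3}+\begin{cases}2&k=2,\\0&k=1,3.\end{cases}$$
The cosine is the oscillation that [Sánchez Muñoz and Mc Gettrick (2021)] notice in their appendices and replace by its mean.

## 5 Case when the players may mix

The mixing players could form large connected subgraphs, even ones that wrap around the ladder. We first reduce their probabilities to a finite alphabet.

### 5.1 Rounding to one half

*Replacing every mixed probability of a regular NE by $\frac12$ gives a pattern $(\hat u,\hat v)$, and this pattern determines the NE.*

The second claim holds because the indifference equations are nonsingular. For the first, we may assume that somebody mixes. By nonsingularity, the two sides have the same number $F\ge1$ of mixing players per period.

Slide the window of $u_i$ to the right. Call it an *event* when a mixing player enters or leaves the window. There are $2F$ events per period.

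We claim that exactly two events occur between consecutive mixing positions $i<i'$ of $u$. This is clear if $F=1$, so let $F\ge2$. With no event, two rows of the adjacency matrix would coincide. With one event, $V_{i'}-V_i$ would not be an integer, whereas $V_{i'}=V_i=t$. So each of the $F$ gaps has at least two events, and hence exactly two. Taking $i'=i+1$ gives (P2) for this side.

Let $\hat V_i$ be the window sums of $\hat v$. The error $V_i-\hat V_i$ changes only at events, and by less than $\frac12$ at each. Across a gap, $\hat V_{i'}-\hat V_i$ is an integer, since there are two events. Its absolute value is less than 1, since $V_{i'}=V_i$. So $\hat V_i$ has one value $\tau$ at all mixing positions.

Any other position $h$ is separated from some mixing position by at most one event. With no event, $\hat V_h-\tau=V_h-t$, which is nonzero by regularity. With one event, $\hat V_h-\tau$ lies in $\mathbb Z+\frac12$ and differs from $V_h-t$ by less than $\frac12$. In both cases the signs agree, which gives (P1) for this side. Exchanging sides completes the proof.

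We now divide the regular NE into two classes. A *cut* of colour $c\in\{0,1\}$ is a pair $(I,J)$ with $I\le J\le I+d-1$ such that
$$u_i=c\quad(J-d<i<I),\qquad v_j=1-c\quad(I\le j<J).$$
One of the two intervals may be empty. A regular NE and its pattern have the same cuts.

### 5.2 Solutions with a cut

*A regular NE with a cut is a wall profile.*

By exchanging strategies, we may assume that the colour is 0. Let $i\ge I$ be the first index with $u_i>0$, and let $j\ge J$ be the first with $v_j<1$. If neither exists, the profile is constant by periodicity.

If $i$ exists, then $V_i\le t<k$. So $v_i,\dots,v_{i+k-1}$ are not all 1, and $j\le i+k-1$. If $j$ exists, then $U_j\ge t>k-1$. So at least $k$ entries of its window are positive, and $i\le j-k+1$. Thus both exist, and $j=i+k-1$.

By (1), $V$ is nonincreasing on $[i,j]$, because the entries leaving the window are 1. Similarly $U$ is nondecreasing on $[j,i+d-1]$, because the entries leaving are 0. Moreover,
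$$V_{i+1}<t\ \text{ if }k\ge2,\qquad U_{j+1}>t\ \text{ if }k\le d-1.\tag{10}$$
Indeed, $V_{i+1}=t$ would force both $u_i$ and $u_{i+1}$ to mix, contrary to (P2) and $v_i=1$. The second inequality follows in the same way from $u_{j+1-d}=0$. Consequently
$$u_{i+1}=\dots=u_j=1,\qquad v_{j+1}=\dots=v_{i+d-1}=0.\tag{11}$$

Now $V_i=k-1+v_j$ and $U_j=k-1+u_i$. If $u_i=1$, then $U_j>t$ and $v_j=0$. If $u_i$ mixes, then $V_i=t$ gives $v_j=\sigma$, and then $U_j=t$ gives $u_i=\sigma$. We have found an even wall at $P=i$ or $P=i+\frac12$.

By (11), the pair $(i+k,i+d)$ is a cut of colour 1. The same argument with the strategies exchanged finds the next wall. It is odd and lies at $P'=i'$ or $P'=i'+\frac12$, with $i'\ge i+k$.

The rule $P'-P\ge k$ can fail only if $P=i+\frac12$ and $P'=i+k$. In that case $u_{j+1}=0$ and $v_{i+d}=1$. Then (1) gives $V_{i+1}=t$ if $k\ge2$, and $U_{j+1}=t$ if $k\le d-1$. Since $d\ge2$, at least one of these applies, contradicting (10).

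Iterating, the profile is built according to (2) on a half-line. By periodicity it is a wall profile.

### 5.3 Solutions without a cut

*Two patterns without cuts that have the same $\tau,\tau'$ and agree at all indices in $(-2d,0]$ are equal.*

Their runs have length at most $d-2$, since a longer run contains a cut. Suppose that the patterns differ. By periodicity they differ at a positive index. Let $I$ and $J$ be the first positive indices at which their $u$'s and their $v$'s differ, respectively.

By (P1), a difference at $u_I$ needs a difference in its window, so $J\le I+d-1$. Likewise a difference at $v_J$ gives $I\le J$. So both indices exist. We show that $(I,J)$ is a cut.

First, $u$ is constant and pure on $(J-d,I)$. Assume that this interval is nonempty. If $u_{J-d}=u_{J-d+1}=\frac12$, then (P2) gives $v_J=\frac12$ in both patterns, which is false. So one of these two entries lies in a run $[P,P')$ of the first pattern. Then $P\le J-d+1$, and $v_J$ belongs to the incoming word of this run. The bound on run lengths gives $P-1>-2d$.

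If $P'<I$, the two patterns share $u_{P-1},\dots,u_{P'}$ and the outgoing word. By the rule for runs they share $v_J$, which is false. Hence $P'\ge I$, as required. Exchanging sides shows that $v$ is constant and pure on $[I,J)$.

Second, if both intervals are nonempty, the two constants are opposite. Otherwise we may assume that both are 0. Then $u_{J-d+1}=0$ and $U_{J-1}\ge\tau'+\frac12$. In both patterns, (1) and (P1) give the following:

- If $u_{J-d}=0$, then $U_J\ge U_{J-1}$, so $v_J=0$.
- If $u_{J-d}=1$, then $V_{J-d+1}-V_{J-d}\ge1$, so $v_J=1$.
- If $u_{J-d}=\frac12$, then $V_{J-d+1}>V_{J-d}$ gives $v_J>0$, and $U_J\ge\tau'$ gives $v_J<1$. So $v_J=\frac12$.

In each case the patterns agree at $v_J$, which is false. So $(I,J)$ is a cut, and this contradiction proves the claim.

For each of the $(2d+1)^2$ pairs $(\tau,\tau')$, there are therefore at most $3^{4d}=81^d$ patterns without cuts. They form a set closed under translation, so each has least period at most $81^d$.

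Suppose that $n$ has no prime factor at most $81^d$. Then an $n$-periodic pattern without cuts is constant, so all its entries are $\frac12$. The profile $u\equiv v\equiv t/d$ is a NE with this pattern, and it is not a wall profile. It is regular, because $\gcd(n,d)=1$ and so $1+z+\dots+z^{d-1}$ vanishes at no $n$-th root of unity. Together with section 3, this proves:

**Theorem 2.** *For $n\ge d\ge2$ and generic payoffs, the number $R$ of regular NE of $L_d(n)$, pure or mixed, satisfies*
$$0\le R-T_{2d+1}(2n)\le(2d+1)^2\,81^d.$$
*Hence $R\sim\mu_d^n$ for fixed $d$, where $\sqrt{\mu_d}$ is the positive root of $X^{d+1}=X^d+1$. If $n$ has no prime factor at most $81^d$, then $R=T_{2d+1}(2n)+1$ for all generic payoffs.*

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| pure NE, $\lambda_d$ | 1.755 | 1.618 | 1.529 | 1.466 |
| regular NE, $\mu_d$ | 2.148 | 1.905 | 1.755 | 1.652 |

## 6 Case when the graph is only convex

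A $D$-regular bipartite graph is *circular convex* if the players of one side can be seated around a circle so that every player of the other side is joined to $D$ consecutive seats.

Let $\omega(l)$ be the number of players whose neighbourhood starts at seat $l$. Regularity says that any $D$ consecutive values of $\omega$ add up to $D$, so $\omega$ has period $D$. Conversely, each such $\omega$ defines a family of graphs $G_\omega(m)$ with $mD$ seats.

Let $\dots<l_0<l_1<\dots$ be the support of $\omega$, with $d$ points per period. The graphs of the family are all connected exactly when $d\ge2$, which we assume. Put $\alpha_i=\omega(l_i)$ and $\beta_i=l_{i+1}-l_i$. These *weights* have period $d$. The graph $G_\omega(m)$ is the blow-up of $L_d(md)$ in which $u_i$ is replaced by $\alpha_i$ copies and $v_j$ by $\beta_j$ copies.

Now $t=Dy/(x+y)\notin\mathbb Z$. Copies have the same unique best response, so they act alike in a pure NE. We may therefore work on $L_d(md)$ with weighted window sums. The differences in (1) are just multiplied by positive weights.

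If all weights equal $\delta$, Theorem 1 applies with threshold $t/\delta$. Suppose that they are not all equal. Let $\delta$ be the least weight, and call a weight *light* if it equals $\delta$ and *heavy* otherwise.

For $t=\delta-\frac12$, the rule is that of $k=1$, so there are $T_d(md)$ pure NE.

For $t=\delta+\frac12$, the rule is: *play $a$ exactly when either no neighbour plays $a$, or just one does and it is light.* There are two constant solutions, and we bound the others in two classes.

**Solutions with $u_i=v_j=1$ for some $i<j<i+d-1$.** All other neighbours of these two players are 0. In particular $u_{i+1}=v_{j+1}=0$, so (1) gives $v_{i+d}=u_{j+1}=1$. The pair $(j+1,i+d)$ is of the same kind as $(i,j)$, and repeating the step gives $(i+d+1,j+d+1)$. These pairs and their neighbours cover a half-line. So the profile is determined by $j-i$ and by $i$ modulo $d+1$, and there are fewer than $d^2$ such solutions.

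**Solutions with no such pair.** Put $w_{2i}=\alpha_i$ and $w_{2i+1}=\beta_i$. Call $\nu$ a *site* if $w_\nu$ and $w_{\nu+1}$ are both light or both heavy. A site is *rising* if it is heavy and odd, or light and even. Otherwise it is *falling*.

Suppose that $h$ non-sites separate two consecutive sites. Then light and heavy switch $h$ times, while parity switches $h+1$ times. So rising and falling sites alternate. There are $2\rho$ sites in each period $2d$, and $\rho<d$ because both kinds of weight occur.

Let a run of ones of $u$ start at $i$. By (1) and the assumption of this case, $v_{i-1}=1$ and $v_{i+1}=\dots=v_{i+d-1}=0$.

- If $v_i=1$, then $\alpha_i$ and $\beta_i$ are light, so $\nu=2i$ is a rising site. Since $v$ switches to 0 at $i+1$, we also have $u_{i+1}=1$.
- If $v_i=0$, the only neighbour of $u_{i-1}$ playing $a$ is $v_{i-1}$, so $\beta_{i-1}$ is heavy. The assumption applied to $v_{i-1}$, together with $u_{i-1}=0$, shows that the only neighbour of $v_i$ playing $a$ is $u_i$. So $\alpha_i$ is heavy, and $\nu=2i-1$ is a rising site.

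Let the last entry of the run be at $i'$. In the same way, $v_{i'}=\dots=v_{i'+d-2}=0$ and $v_{i'+d}=1$.

- If $v_{i'+d-1}=1$, then $\nu'=2i'-1$ is a light falling site. Here $u_{i'-1}=1$ by (1), and $u$ vanishes on $[i'+1,i'+d-1]$.
- If $v_{i'+d-1}=0$, then $u$ vanishes on $[i'+1,i'+d]$, by the assumption and (1). So $\nu'=2i'$ is a heavy falling site.

In all cases $\nu'>\nu$, and the site $\nu''$ at the start of the next run of ones satisfies $\nu''\ge\nu'+2d$. This inequality is strict, because $\nu'+2d$ is falling.

Number the sites consecutively, giving even numbers to the rising ones. Encode a run whose sites have numbers $2h$ and $2h'+1$ by ones in positions $h,\dots,h'$ of a binary word. We obtain a nonconstant cyclic word of length $m\rho$ whose runs of zeros have length at least $\rho$. This word determines $u$, and hence $v$.

Such words, with the two constant ones, are counted by $T_\rho(m\rho)$; formula (3) is valid for $\rho=1$ too. So there are at most $T_\rho(m\rho)+d^2$ pure NE in total. (If $\rho=0$, the second class is empty and the total is bounded.)

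Finally, $\lambda_d$ decreases strictly with $d$, so $\lambda_d^d=\lambda_d/(\lambda_d-1)^2$ increases strictly. Thus $\lambda_\rho^\rho<\lambda_d^d$, and we have proved:

**Theorem 3.** *For a family $G_\omega(m)$ of connected regular circular convex bipartite graphs, the following are equivalent:*

1. *The exponential growth rate of the number of pure NE is the same for all generic payoffs.*
2. *The numbers of pure NE for any two generic payoffs differ by an amount bounded in $m$.*
3. *All weights are equal, so that $G_\omega(m)$ is a uniform blow-up of $L_d(md)$.*

## 7 Discussion

The coincidence on the circular ladder has a simple cause. A change of payoffs lengthens the shortest allowed stretch of one kind and shortens that of the other kind by the same amount, so their sum is always $d+1$. Sections 4 and 5 show that only boundedly many regular NE are not built from such stretches. The golden ratio appears because $\zeta^2(\zeta-1)^2-1$ has the factor $\zeta^2-\zeta-1$.

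Degree 3 is neither necessary nor sufficient for this behaviour. Theorems 1 and 2 hold in every degree. On the other hand, $\omega=(2,1,0)$ gives a 3-regular family with $d=2$ and $\rho=1$. It has about $3.08^m$ pure NE when $x/2>y$, but at most $2^m+4$ when $2x>y>x/2$.

## 8 Further study

Non-regular NE exist for all generic payoffs. For example, take $(u,v)=(0,1)$, except that $u_0,\dots,u_{k-1}$ have sum $t$ and $v_{k-1},\dots,v_{d-1}$ have sum $\sigma$. This is a continuum of NE of dimension $d-1$. We do not know whether the number of connected components of the whole set of NE has a payoff-independent growth rate, even for $d=3$.

It would also be interesting to extend Theorem 3 beyond convex graphs. If $u_i$ is joined to $v_{i+h}$ for $h$ in a fixed finite set of integers, does payoff-independent growth force that set to be an arithmetic progression?
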